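\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\fd}{\mathfrak d}
\newcommand{\e}{\mathbf e}

\begin{document}
\begin{frontmatter}

\title{Higher-Order Normality and No-Gap Conditions in Impulsive Control with a Saturated Energy Bound or an $L^\infty$-Control Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For control-affine systems with unbounded controls, Motta, Palladino and Rampazzo proved that an impulsive process with an $L^1$-local infimum gap is an abnormal extremal. They also obtained conditions on iterated Lie brackets, provided the bound on the energy (the $L^1$-norm of the control) is inactive. We prove higher-order conditions when this bound is saturated. First, all the bracket conditions persist if the process contains a jump, along smooth fields with unconstrained controls, which has a kink, for instance a corner. Second, for $C^2$ fields and a convex control cone, some abnormal multiplier has a second variation of finite index. Hence either its energy component is nonzero, or Goh and Legendre--Clebsch conditions hold almost everywhere on the set where the control is nonzero. For the second result, a gap in the finer $L^\infty$-control topology is enough. Examples show that neither proviso on the Goh condition can be dropped. They also show that the conditions on brackets of length three may fail, both for a saturated bound without kinks and in the $L^\infty$ topology.
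\end{abstract}

\end{frontmatter}

\section{Introduction}

An optimal control problem with unbounded controls and no coercivity usually has minimizers only after its trajectories have been allowed to jump \cite{BR}. This enlargement is faithful when the new processes can be approached, in cost, by ordinary processes obeying the same constraints. Otherwise one speaks of an \emph{infimum gap}.

The principle that a gap forces abnormality goes back to Warga \cite{Warga}. For the impulsive extension it was proved, at first order, by Motta, Rampazzo and Vinter \cite{MRV}; see \cite{FM} for state constraints and \cite{PR} for a set-separation approach. Motta, Palladino and Rampazzo \cite{MPR} showed that the abnormal multiplier can be taken to satisfy the Lie bracket conditions of \cite{AMR}. In \cite[Theorem 3.1]{MPR1}, which is our starting point, they replaced the uniform distance between trajectories by the $L^1$-distance between controls. In \cite{MPR2} they treated strict-sense minimizers.

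The theorem of \cite{MPR1} has two limitations. Both come from the loops that generate brackets: a displacement $\eps$ along a bracket of length $k$ takes a loop of length of order $\eps^{1/k}$.
\begin{itemize}
\item[i)] Such a loop consumes much more than $\eps$ units of energy. Accordingly, no bracket condition is asserted when the energy bound is saturated.
\item[ii)] Such a loop is not a uniformly small perturbation of the control, so the argument does not apply to $L^\infty$-neighborhoods.
\end{itemize}

The aim of this paper is to address both points. Theorem \ref{Tmain} contains \cite[Theorem 3.1]{MPR1}. Together with Theorem \ref{Tpoint}, it adds the following.
\begin{itemize}
\item With a saturated bound, an $L^1$-local gap still forces \emph{all} the bracket conditions, if some jump along smooth fields with unconstrained controls has a kink (Definition \ref{Dkink}).
\item Let the fields be $C^2$ and the control cone convex. Then an $L^\infty$-local gap, saturated or not, forces an abnormal multiplier of finite index. If its energy component vanishes, Goh and Legendre--Clebsch conditions follow; in the saturated case they hold where the control is nonzero.
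\item In both settings, the absence of such multipliers gives more than the absence of a gap: ordinary controls bounded by $R$ achieve the extended cost up to $O(1/R)$.
\end{itemize}
Section \ref{Sex} gives a problem whose gap is excluded by these results and not by \cite{MPR1}, as well as counterexamples to stronger statements.

Several ideas are borrowed. Index conditions at abnormal extremals, and the passage from finite index to Goh and Legendre--Clebsch conditions, come from Agrachev and Sarychev \cite{AS} (see also \cite[Chapter 20]{ASa}). The penalization in Lemma \ref{Lquad} is in the spirit of Arutyunov \cite{Ar}. Second-order optimality conditions for commutative impulsive systems, without normality, are in \cite{ADP}. Shortening a curve and then repairing the endpoint by brackets is the method of \cite{LM,HL,MPV} for sub-Riemannian geodesics, and we use the main theorem of \cite{MPV}. Example \ref{Ex2} is built on the abnormal minimizer of Liu and Sussmann \cite{LS}.

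\subsection{Notations}

Let $f,g_1,\dots,g_m$ be vector fields on a smooth $n$-dimensional Riemannian manifold $\M$. Fix $\check x\in\M$, a closed target $\cS\subset\R_+\times\M$, an energy bound $K\in(0,+\infty]$, and a closed cone $\cC=\cC_1\times\cC_2\subset\R^{m_1}\times\R^{m-m_1}$. The original problem is to minimize $\Psi(T,x(T))$ over $T>0$ and $u\in L^1([0,T],\cC)$, subject to
\[
\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\quad x(0)=\check x,\quad (T,x(T))\in\cS,\quad \int_0^T|u|\,dt\le K .
\]
Norms are Euclidean and cones contain the origin. Let $\e_0,\dots,\e_m$ be the canonical basis of $\R^{1+m}$ and set $\Omega:=\R_+\times\cC$. For $\omega=(w^0,w)\in\R^{1+m}$, define vector fields on $\M$ and on $\R\times\M$ by
\[
F^\omega:=w^0f+\sum_{i=1}^m w^ig_i,\qquad X^\omega:=(w^0,F^\omega).
\]
An \emph{extended process} $z=(S,\omega,q,\beta)$ consists of $S>0$, a control $\omega\in L^\infty([0,S],\Omega)$ with $\operatorname{ess\,inf}(w^0+|w|)>0$, and the solution $q=(y^0,y)$, $\beta$ of
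\[
q'=X^{\omega(s)}(q),\qquad \beta'=|w|,\qquad (q,\beta)(0)=(0,\check x,0).
\]
It is \emph{feasible} if $q(S)\in\cS$ and $\beta(S)\le K$, \emph{canonical} if $w^0+|w|=1$ a.e., and \emph{strict-sense} if $w^0>0$ a.e. Processes that differ by an increasing bi-Lipschitz change of parameter are \emph{equivalent}, and each class has one canonical element. Classes of strict-sense processes correspond to processes of the original problem, through $t=y^0(s)$ and $u=w/w^0$.

Throughout, $\bar z=(\bar S,\bar\omega,\bar q,\bar\beta)$ is a feasible canonical process and $q_1:=\bar q(\bar S)$. If $(S^c,\omega^c)$ is the canonical control equivalent to $z$, we set
\begin{align*}
\dd(z,\bar z)&:=|S^c-\bar S|+\|\omega^c-\bar\omega\|_{L^1(0,S^c\wedge\bar S)},\\
\dd_\infty(z,\bar z)&:=\inf\big\{\|\tilde\omega-\bar\omega\|_{L^\infty(0,\bar S)}:\ (\bar S,\tilde\omega,\tilde q,\tilde\beta)\text{ is equivalent to }z\big\}.
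\end{align*}
The first is the distance used in \cite{MPR1}.

\begin{definition}\label{Dgap}
Let $\fd\in\{\dd,\dd_\infty\}$. There is a \emph{$\fd$-gap} at $\bar z$ if, for some $r>0$,
\[
\Psi(q_1)<\inf\{\Psi(q(S)):\ z\text{ feasible and strict-sense},\ \fd(z,\bar z)<r\},
\]
where $\inf\emptyset=+\infty$. We call $\bar z$ \emph{$\fd$-approximable} if there are $c>0$ and, for all small $\eps>0$, feasible strict-sense processes $z_\eps$ such that
\[
\lim_{\eps\to0}\fd(z_\eps,\bar z)=0,\qquad \|u_\eps\|_\infty\le c/\eps,\qquad \operatorname{dist}(q_\eps(S_\eps),q_1)\le c\,\eps .
\]
\end{definition}

For a continuous cost, a $\fd$-approximable process has no $\fd$-gap. By Lemma \ref{Lrate}, every $\dd$-gap is a $\dd_\infty$-gap. Example \ref{Ex2} shows that the converse is false.

\section{Some preliminaries}

\subsection{Lie brackets and kinks}

We use the convention $[h,k]=Dk\,h-Dh\,k$. As in \cite{AMR,MPR1}, $\B^j$ denotes the iterated brackets $B$ of $g_1,\dots,g_{m_1}$, length one included, whose entries are of class $C^{B+j}$. This means that each entry has $j$ more continuous derivatives than are needed to compute $B$.

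We need the asymptotic formula of Feleqi and Rampazzo (\cite[Theorems 4.4 and 4.5]{FR}, \cite{FR2}). Given $B\in\B^0$ of length $\ell$ and a sign, there is a finite list of fields among $\pm g_1,\dots,\pm g_{m_1}$ such that following each of them in turn, for a time $\tau^{1/\ell}$, gives in coordinates the map
\begin{equation}\label{loop}
y\mapsto y\pm\tau B(y_*)+\tau\,o(1)\qquad\text{as }(\tau,y)\to(0^+,y_*).
\end{equation}
We call the corresponding control, with $w^0=0$, a \emph{loop of size $\tau$}.

\begin{definition}\label{Dkink}
The process $\bar z$ has a \emph{kink} at $s_*\in(0,\bar S)$ if $\cC_1=\R^{m_1}$, the fields $g_1,\dots,g_{m_1}$ are $C^\infty$, one has $\bar w^0=0$ and $\bar w\in\R^{m_1}\times\{0\}$ a.e.\ near $s_*$, and
\begin{equation}\label{kink}
\vartheta:=\limsup_{\rho\to0^+}\frac1{2\rho}\Big|\int_{s_*-\rho}^{s_*+\rho}\bar w\,ds\Big|<1 .
\end{equation}
\end{definition}

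Since $|\bar w|=1$ near $s_*$, inequality \eqref{kink} holds at every corner, that is, whenever $\bar w$ has different one-sided limits at $s_*$.

Monti, Pigati and Vittone \cite{MPV} proved that, at each interior point of a sub-Riemannian length minimizer parameterized by arc length, some blow-up is a horizontal line. In particular, if $h$ is the control of a unit-speed minimizer defined on $[-1,1]$ in a Carnot group, then
\begin{equation}\label{mpv}
\limsup_{r\to0^+}\frac1{2r}\Big|\int_{-r}^rh\,ds\Big|=1 .
\end{equation}

\subsection{QDQ approximating cones}

Fix a chart of $\R\times\M$ in which $q_1=0$. A \emph{QDQ approximating cone} to $\cS$ at $q_1$ \cite{PR,MPR1} is a set $\K=L\Gamma$, with $\Gamma$ a convex cone in a Euclidean space and $L$ linear, having the following property. For all small $\delta>0$ there are continuous maps $L_\delta,h_\delta$ on $\{\gamma\in\Gamma:|\gamma|<\delta\}$ such that
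\[
L_\delta(\gamma)\gamma+h_\delta(\gamma)\in\cS,\qquad \sup|L_\delta-L|=o(1),\qquad\sup|h_\delta|=o(\delta).
\]
Let $\Delta:=\{\theta\in\R_+^{N+1}:\sum_j\theta_j=1\}$ and let $k_j=L\gamma_j$, with $\gamma_0,\dots,\gamma_N\in\Gamma$. Choosing $\gamma=\eps\sum_j\theta_j\gamma_j$ and $\delta=\eps(1+\max_j|\gamma_j|)$, we get continuous maps
\begin{equation}\label{target}
T_\eps:\Delta\to\cS,\qquad T_\eps(\theta)=\eps\sum_j\theta_jk_j+o(\eps)\quad\text{uniformly in }\theta .
\end{equation}

\subsection{Variations along the reference process}

Let $P_s$ be the flow of $X^{\bar\omega(\cdot)}$ from $s$ to $\bar S$. On a neighborhood of $q_1$ independent of $s$, define the fields $Y_s^\omega:=(P_s)_*X^\omega$. They are linear in $\omega$. They are continuous if $f,g_i$ are $C^1$, and of class $C^1$ if $f,g_i$ are $C^2$. If $q$ is a trajectory close to $\bar q$, with control $\omega$, then $\eta(s):=P_s(q(s))$ solves
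\begin{equation}\label{eta}
\eta'(s)=Y_s^{\omega(s)-\bar\omega(s)}(\eta(s)).
\end{equation}
For $v=(v^0,\hat v)\in L^\infty([0,\bar S],\R^{1+m})$ we put $Av:=\int_0^{\bar S}Y_s^{v(s)}(q_1)\,ds$.

Once $\fd$ is chosen, we distinguish three cases:
\begin{itemize}
\item \emph{slack}: $\bar\beta(\bar S)<K$;
\item \emph{kinked}: $\bar\beta(\bar S)=K$, $\fd=\dd$, and $\bar z$ has a kink at some $s_*$, which we fix;
\item \emph{tight}: $\bar\beta(\bar S)=K$ and we are not in the kinked case.
\end{itemize}

\begin{definition}\label{Dvar}
A \emph{variation space} is a linear subspace $\V\subset L^\infty([0,\bar S],\R^{1+m})$ with the following properties.
\begin{itemize}
\item[(V1)] In each finite-dimensional subspace of $\V$, all sufficiently small $v$ satisfy $\bar\omega+v\in\Omega$ a.e.
\item[(V2)] In the kinked case, each $v\in\V$ vanishes near $s_*$. In the tight case, each $v\in\V$ satisfies $|\hat v|\le c_v|\bar w|$ a.e., for some constant $c_v$.
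\end{itemize}
If the fields are not all $C^2$, only $\V=\{0\}$ is allowed.
\end{definition}

For convex $\cC$ and $C^2$ fields there is a largest variation space $\V_{\max}$. It consists of all $v$ that satisfy (V2) and $\bar\omega\pm tv\in\Omega$ a.e.\ for some $t>0$.

On a variation space we define the quadratic maps
\begin{align*}
G(v)&:=\frac12\iint_{0<s'<s<\bar S}\big[Y_{s'}^{v(s')},Y_s^{v(s)}\big](q_1)\,ds'ds,\\
E(v)&:=\int_{\{\bar w\ne0\}}\frac{|\hat v^\perp|^2}{2|\bar w|}\,ds\ \text{ in the tight case},\qquad E(v):=0\ \text{ otherwise},
\end{align*}
where $\hat v^\perp(s)$ is the component of $\hat v(s)$ orthogonal to $\bar w(s)$.

\section{Main results}

Our standing hypotheses are that $f,g_1,\dots,g_m$ and $\Psi$ are $C^1$, and that $\cC_1$ contains the coordinate axes of $\R^{m_1}$. They are implied by those of \cite{MPR1}.

\begin{definition}\label{Dmult}
Let $\K$ be a QDQ approximating cone to $\cS$ at $q_1$. Let $p_0\in\R$, $\pi\le0$, and let $p$ be an absolutely continuous covector field along $\bar y$. Set
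\[
\xi:=(p_0,p(\bar S)),\qquad H(s,\omega):=p_0w^0+p(s)\cdot F^\omega(\bar y(s))+\pi|w| .
\]
We call $(p_0,p,\pi)$ an \emph{abnormal multiplier} with respect to $\K$ if:
\begin{itemize}
\item[(i)] $(p_0,p)\ne0$, and $p\neq0$ if $\bar y^0(\bar S)>0$;
\item[(ii)] $\xi\cdot k\ge0$ for all $k\in\K$, and $\pi=0$ if $\bar\beta(\bar S)<K$;
\item[(iii)] $p'=-p\cdot DF^{\bar\omega(s)}(\bar y)$ a.e., in local coordinates;
\item[(iv)] $H(s,\bar\omega(s))=0$ for a.e.\ $s$;
\item[(v)] $\max\{H(s,\omega):\omega\in\Omega,\ w^0+|w|=1\}=0$ for all $s$.
\end{itemize}
It satisfies the \emph{bracket conditions} if, in addition,
\begin{itemize}
\item[(vi)] $\pi=0$, $\ p\cdot B(\bar y)\equiv0$ for all $B\in\B^0$, and, for all $B\in\B^1$,
\[
p\cdot\Big(\bar w^0[f,B]+\sum_{j>m_1}\bar w^j[g_j,B]\Big)(\bar y)=0\quad\text{a.e.}
\]
\end{itemize}
Its \emph{index} on a variation space $\V$ is the supremum of the dimensions of the subspaces of $\V$ on which the second variation $\cQ:=\xi\cdot G+\pi E$ is positive definite.
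\end{definition}

\begin{theo}[Gap and higher-order abnormality]\label{Tmain}
Let $\fd=\dd$, or let $\fd=\dd_\infty$ and $\cC$ be convex. Suppose that there is a $\fd$-gap at $\bar z$ or, more generally, that $\bar z$ is not $\fd$-approximable. Then, for every QDQ approximating cone $\K$ to $\cS$ at $q_1$ and every variation space $\V$, there is an abnormal multiplier such that:
\begin{itemize}
\item[\rm(a)] its index on $\V$ is at most $(n+2)(n+4)$;
\item[\rm(b)] if $\fd=\dd$, and either $\bar\beta(\bar S)<K$ or $\bar z$ has a kink, it satisfies the bracket conditions.
\end{itemize}
\end{theo}

\begin{remark}
Theorem 3.1 of \cite{MPR1} states that a $\dd$-gap yields (i)--(v), together with (vi) when $\bar\beta(\bar S)<K$. It follows by taking $\fd=\dd$ and $\V=\{0\}$. We do not claim that the number in (a) is optimal; only its finiteness is used below.
\end{remark}

For a linear subspace $V\subset\R^{1+m}$, let $I_V$ be the set of those $s$ such that $\bar\omega(s)+a\in\Omega$ for all sufficiently small $a\in V$ and, in the tight case, $\bar w(s)\ne0$.

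\begin{theo}[Goh and Legendre--Clebsch conditions]\label{Tpoint}
In the setting of Theorem \ref{Tmain}, let $\cC$ be convex and let $f,g_1,\dots,g_m$ be $C^2$. The multiplier obtained for $\V=\V_{\max}$ satisfies
\begin{equation}\label{kelley}
\bar w^0(s)\;p(s)\cdot\big[[F^{\bar\omega(s)},f],f\big](\bar y(s))\le0\qquad\text{for a.e. }s .
\end{equation}
If $\pi=0$, then for each subspace $V\subset\R^{1+m}$, for a.e.\ $s\in I_V$ and all $a,b\in V$,
\begin{align}
p(s)\cdot[F^a,F^b](\bar y(s))&=0,\label{goh}\\
p(s)\cdot\big[[F^{\bar\omega(s)},F^a],F^a\big](\bar y(s))&\le0 .\label{leg}
\end{align}
In particular, either $\pi<0$, or $p\cdot[g_i,g_j](\bar y)=0$ a.e.\ on $\{\bar w\ne0\}$ for all $i,j\le m_1$.
\end{theo}

These two theorems give the following sufficient condition.

\begin{theo}[Higher-order normality and no-gap]\label{Tnogap}
Let $\fd=\dd$, or let $\fd=\dd_\infty$ and $\cC$ be convex. Assume one of the following:
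\begin{itemize}
\item[\rm(1)] for some $\K$ and $\V$, no abnormal multiplier satisfies both {\rm(a)} and {\rm(b)};
\item[\rm(2)] $\cC$ is convex, the fields are $C^2$ and, for some $\K$, no abnormal multiplier satisfies the conclusions of Theorem \ref{Tpoint};
\item[\rm(3)] $\fd=\dd$, $\bar z$ has a kink, $\bar y^0(\bar S)>0$, and the elements of $\B^0$ span $T_{\bar y(s)}\M$ for some $s$.
\end{itemize}
Then there is no $\fd$-gap at $\bar z$. Moreover, there is $c>0$ with the following property: for every $r>0$ and all large $R$, some feasible strict-sense process $z$ satisfies $\fd(z,\bar z)<r$, $\|u\|_\infty\le R$ and $\Psi(q(S))\le\Psi(q_1)+c/R$.
\end{theo}

\begin{proof}
Under (3), condition (vi) makes $p$ vanish at one point, hence everywhere, contrary to (i). So (1) holds with $\K=\{0\}$ and $\V=\{0\}$. Under (1) or (2), the previous theorems show that $\bar z$ is $\fd$-approximable. Take $\eps$ proportional to $1/R$ in Definition \ref{Dgap}.
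\end{proof}

\section{Proof of Theorem \ref{Tmain}}

\subsection{Rate independence and set separation}

The first lemma, essentially contained in \cite[Lemma 4.3]{MPR1}, allows us to work with non-canonical processes. Controls are extended by zero to $\R_+$.

\begin{lemma}\label{Lrate}
If $z_j$ are extended processes with $S_j\to\bar S$ and $\omega_j\to\bar\omega$ in $L^1(\R_+)$, then $\dd(z_j,\bar z)\to0$.
\end{lemma}

\begin{proof}
Let $\sigma_j(s):=\int_0^s(w_j^0+|w_j|)$. Then $\|\sigma_j'-1\|_{L^1(0,S_j)}\to0$, so $S_j^c=\sigma_j(S_j)\to\bar S$. For any continuous, compactly supported $\varphi$, changing variables gives
\begin{align*}
\int_0^{S^c_j}|\omega_j^c-\bar\omega|&=\int_0^{S_j}|\omega_j-(\bar\omega\circ\sigma_j)\sigma_j'|\\
&\le\|\omega_j-\bar\omega\|_1+2\|\bar\omega-\varphi\|_1+\int_0^{S_j}|\varphi-(\varphi\circ\sigma_j)\sigma_j'| .
\end{align*}
The first and last terms tend to zero, and $\|\bar\omega-\varphi\|_1$ can be made arbitrarily small.
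\end{proof}

In the tight case we set $N:=n+2$ and write the vectors of $\R^N$ as pairs (endpoint, energy). In the other two cases we set $N:=n+1$, and \emph{the energy component is deleted from all such pairs}. Let $D\subset\R^N$ be the convex cone generated by:
\begin{itemize}
\item[(D1)] $\big(A(\omega-\bar\omega),\int_0^{\bar S}(|w|-|\bar w|)\,ds\big)$, for $\omega\in L^\infty([0,\bar S],\Omega)$;
\item[(D2)] $(-k,0)$, for $k\in\K$;
\item[(D3)] $(0,1)$, in the tight case only;
\item[(D4)] the endpoint vectors $\pm DP_s(\bar q(s))\,(0,B(\bar y(s)))$, for $B\in\B^0$ and $s\in(0,\bar S)$. These are included only if $\fd=\dd$ and the case is slack or kinked. In the kinked case we require $s\ne s_*$.
\end{itemize}
Put $D^\circ:=\{\mu:\mu\cdot\zeta\le0\text{ for all }\zeta\in D\}$.

\begin{lemma}\label{Lmult}
Every nonzero $\mu=(\xi,\pi)\in D^\circ$, with $\pi:=0$ outside the tight case, determines an abnormal multiplier satisfying {\rm(b)}.
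\end{lemma}

\begin{proof}
Set $(p_0,p(s)):=\xi\cdot DP_s(\bar q(s))$. Then $p_0$ is constant, (iii) holds, and $H(s,\omega)=\xi\cdot Y_s^\omega(q_1)+\pi|w|$. The generators (D2) and (D3) give (ii) and $\pi\le0$.

By (D1), $\int H(s,\omega(s))\,ds\le\int H(s,\bar\omega(s))\,ds$ for every bounded $\Omega$-valued $\omega$. The choices $\omega=0$ and $\omega=2\bar\omega$ show that the right-hand side is zero. Taking $\omega$ constant on a short interval and zero elsewhere, we get $H\le0$ on $[0,\bar S]\times\Omega$. This proves (iv). It also proves (v) for a.e.\ $s$, and then for all $s$ by continuity.

Suppose $p=0$. Then $p_0\le0$ by (v), and (iv) gives $p_0\bar y^0(\bar S)=\pi\bar\beta(\bar S)=0$. Since $\pi\ne0$ requires $\bar\beta(\bar S)=K>0$, we get $\pi=0$. Hence $p_0\ne0$ and $\bar y^0(\bar S)=0$. This is (i).

When the generators (D4) are present, they give $p\cdot B(\bar y)\equiv0$ for $B\in\B^0$. For $B\in\B^1$, differentiation yields $p\cdot[F^{\bar\omega},B](\bar y)=0$ a.e. The terms with $1\le j\le m_1$ vanish because $[g_j,B]\in\B^0$. This gives (vi).
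\end{proof}

Finally, let $Q:=(G,E):\V\to\R^N$, so that $\cQ=\mu\cdot Q$. Let $W\subset\V$ be the subspace defined by $Av=0$ and, in the tight case, also by $\int_{\{\bar w\ne0\}}\hat v\cdot\bar w/|\bar w|\,ds=0$. Its codimension is at most $N$. We write $Q(\cdot,\cdot)$ for the symmetric bilinear map associated with $Q$.

\subsection{Three technical lemmas}

\begin{lemma}\label{Lquad}
Suppose that, for every nonzero $\mu\in D^\circ$, the form $\mu\cdot Q$ is positive definite on some subspace of $W$ of dimension $N^2+N+1$. Then, for any $r_0,\dots,r_N\in\R^N$ and $\delta>0$, there are $v_j\in W$ and $\zeta_j\in D$, $j=0,\dots,N$, such that
\[
Q(v_i,v_j)=0\quad(i\ne j),\qquad |Q(v_j)+\zeta_j-r_j|<\delta .
\]
\end{lemma}

\begin{proof}
The unit vectors of $D^\circ$ form a compact set, and positive definiteness on a fixed finite-dimensional subspace is an open condition on $\mu$. So we may replace $W$ by a finite-dimensional Euclidean subspace and find $\kappa>0$ with this property: for each nonzero $\mu\in D^\circ$, one has $\mu\cdot Q(h)\ge\kappa|\mu||h|^2$ on a subspace $W_\mu\subset W$ of dimension $N^2+N+1$.

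Suppose that $v_i$ has been chosen for $i<j$. The subspace $W':=\{v\in W:Q(v_i,v)=0\text{ for }i<j\}$ has codimension at most $N^2$. Assume, by contradiction, that $\operatorname{dist}(r_j,Q(W')+D)\ge\delta$. The function
\[
(v,\zeta)\mapsto|r_j-Q(v)-\zeta|^2+\kappa\delta|v|^2
\]
is coercive on $W'\times\overline D$. Let $(v,\zeta)$ be a minimizer and set $\mu:=r_j-Q(v)-\zeta$. Then $|\mu|\ge\delta$. Replacing $\zeta$ by $\zeta+t\zeta'$, with $\zeta'\in D$ and $t\downarrow0$, shows that $\mu\in D^\circ$.

The conditions $h\in W'$ and $Q(v,h)=0$ define a subspace of codimension at most $N^2+N$. It therefore contains some nonzero $h\in W_\mu$. Averaging the values of the function at $(v\pm th,\zeta)$, we find
\[
|\mu-t^2Q(h)|^2+\kappa\delta t^2|h|^2\ge|\mu|^2 .
\]
Letting $t\to0$ gives $2\mu\cdot Q(h)\le\kappa\delta|h|^2$. This contradicts $\mu\cdot Q(h)\ge\kappa\delta|h|^2$.
\end{proof}

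The next lemma saves energy at a kink, with an error of arbitrarily high order.

\begin{lemma}\label{Lcut}
Let $\bar z$ have a kink at $s_*$, and let $k\ge2$ be an integer. There is $c_k>0$ such that, for all small $\rho>0$, there is a control with $w^0=0$, $w\in\R^{m_1}\times\{0\}$, $|w|=1$ and duration at most $(2-c_k)\rho$, whose flow differs from the flow of $\bar\omega$ over $J_\rho:=[s_*-\rho,s_*+\rho]$ by $O(\rho^{k+1})$, uniformly near $\bar q(s_*)$.
\end{lemma}

\begin{proof}
Let $\mathbb G$ be the free Carnot group of rank $m_1$ and step $k$, with the sub-Riemannian distance $d_{\mathbb G}$ for which the generators are orthonormal. Let $\gamma_\rho:[-1,1]\to\mathbb G$ be the horizontal curve with control $\bar w(s_*+\rho\,\cdot)$ that passes through the identity at $0$. We claim that
\[
\limsup_{\rho\to0^+}d_{\mathbb G}(\gamma_\rho(-1),\gamma_\rho(1))<2 .
\]
Otherwise, by Ascoli's theorem, some sequence $\gamma_{\rho_j}$ with $\rho_j\to0$ converges uniformly to a $1$-Lipschitz curve whose endpoints are at distance $2$. This curve is a unit-speed minimizer; let $h$ be its control. Projecting on the first layer, we obtain for every $r\in(0,1]$
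\[
\Big|\int_{-r}^rh\Big|=\lim_j\frac1{\rho_j}\Big|\int_{s_*-r\rho_j}^{s_*+r\rho_j}\bar w\Big|\le2r\vartheta .
\]
This contradicts \eqref{mpv} and proves the claim.

Join the endpoints of $\gamma_\rho$ by a minimizer and dilate by $\rho$. For a suitable $c_k>0$ we get a unit control, of duration at most $(2-c_k)\rho$, which produces the same element of $\mathbb G$ as $\bar w|_{J_\rho}$. Since $\mathbb G$ is free, the two controls have the same iterated integrals up to order $k$. So the Chen--Fliess expansions of the two flows agree up to order $k$. Both remainders are $O(\rho^{k+1})$, locally uniformly.
\end{proof}

\begin{lemma}\label{Lvar}
Let $v_0,\dots,v_N\in W$ satisfy $Q(v_i,v_j)=0$ for $i\ne j$, let $\zeta_0,\dots,\zeta_N\in D$, and set
\[
\Phi(\theta):=(A\e_0,0)+\sum_{j=0}^N\theta_j\big(Q(v_j)+\zeta_j\big),\qquad\theta\in\Delta .
\]
If $0$ is an interior point of $\Phi(\Delta)$, then $\bar z$ is $\fd$-approximable.
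\end{lemma}

\begin{proof}
Put $v=v(\theta):=\sum_j\sqrt{\theta_j}\,v_j\in W$, so that $Q(v)=\sum_j\theta_jQ(v_j)$. Expand each $\zeta_j$ in the generators of $D$. Then $\sum_j\theta_j\zeta_j$ is the sum of:
\begin{itemize}
\item finitely many vectors (D1), with fixed controls $\omega_l$ and coefficients $\alpha_l(\theta)$;
\item a vector $(-\sum_j\theta_jk_j,0)$, with $k_j\in\K$;
\item the vector (D3), with a coefficient $\sigma(\theta)$;
\item finitely many fixed vectors $b_l$ of type (D4), attached to points $s_l$, with coefficients $\tau_l(\theta)$.
\end{itemize}
All coefficients are nonnegative and affine in $\theta$. We now build a process $z_{\eps,\theta}$. All estimates are uniform in $\theta\in\Delta$.

\smallskip\noindent
\emph{Step 1: the endpoint.} With $\alpha:=\sum_l\alpha_l$, define on $[0,\bar S]$
\begin{equation}\label{control}
\omega^{\eps,\theta}:=(1-\eps\alpha)(\bar\omega+\sqrt\eps\,v)+\eps\sum_l\alpha_l\omega_l+\eps\e_0 .
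\end{equation}
In $L^\infty$ we have
\[
\omega^{\eps,\theta}-\bar\omega=\sqrt\eps\,v+\eps\psi+O(\eps^{3/2}),\qquad\psi:=\e_0+\sum_l\alpha_l(\omega_l-\bar\omega).
\]
At each $s_l$, interrupt this control and insert the loop of size $\eps\tau_l$ associated with $b_l$. The resulting trajectory is close to $\bar q$ for small $\eps$. In the original parameter $s$, the path $\eta(s)=P_s(q(s))$ starts at $q_1=0$ and solves \eqref{eta} between the points $s_l$. By \eqref{loop}, the $l$-th loop makes it jump by $\eps\tau_lb_l+o(\eps)$. Hence $\eta=O(\sqrt\eps)$, and then
\[
\eta(s)=\sqrt\eps\int_0^sY_{s'}^{v(s')}(0)\,ds'+O(\eps).
\]
Substituting this into \eqref{eta} gives
\begin{align*}
\eta(\bar S)={}&\sqrt\eps\,Av+\eps\iint_{s'<s}DY_s^{v(s)}(0)\,Y_{s'}^{v(s')}(0)\,ds'ds\\
&+\eps A\psi+\eps\sum_l\tau_lb_l+o(\eps).
\end{align*}
If the fields are only $C^1$, then $v=0$ and the continuity of $Y$ suffices here.

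We have $Av=0$. So the integral of $DY_s^{v(s)}(0)Y_{s'}^{v(s')}(0)$ over the whole square $[0,\bar S]^2$ vanishes, and its integral over $\{s'<s\}$ equals $G(v)$. The endpoint is therefore
\begin{equation}\label{end}
\eps\Big(G(v)+A\psi+\sum_l\tau_lb_l\Big)+o(\eps).
\end{equation}

\smallskip\noindent
\emph{Step 2: the shortcut.} Let $k\ge2$ bound the lengths of the brackets used. The loops have total duration and energy $O(\eps^{1/k})$. In the kinked case, set $\rho:=\eps^{2/(2k+1)}$. Then
\begin{equation}\label{scales}
\sqrt\eps\le\eps^{1/k}=o(\rho),\qquad\rho^{k+1}=o(\eps).
\end{equation}
For small $\eps$, the interval $J_\rho$ contains no $s_l$, and $v=0$ on it. So the flows of $\omega^{\eps,\theta}$ and $\bar\omega$ over $J_\rho$ differ by $O(\eps\rho)$. Replace $\omega^{\eps,\theta}|_{J_\rho}$ by the control of Lemma \ref{Lcut}. By Gronwall's inequality, the endpoint moves by $O(\eps\rho+\rho^{k+1})=o(\eps)$.

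Next, on the loops and on the shortcut, when present, replace $w^0=0$ by $w^0=\eps$. Their total duration tends to zero, so this also moves the endpoint by $o(\eps)$. Thus \eqref{end} remains valid.

\smallskip\noindent
\emph{Step 3: the control constraint.} By (V1), for small $\eps$ the controls $\bar\omega+\sqrt\eps v+\eps\e_0$ and $\omega_l+\eps\e_0$ take values in $\Omega\cap\{w^0\ge\eps\}$. The control \eqref{control} is their convex combination, with weights $1-\eps\alpha$ and $\eps\alpha_l$. If $\cC$ is convex, this completes the construction. In the tight case, where there are no loops and no shortcut, the energy is then at most
\begin{equation}\label{major}
\hat\beta_\eps(\theta):=(1-\eps\alpha)\int_0^{\bar S}|\bar w+\sqrt\eps\,\hat v|\,ds+\eps\sum_l\alpha_l\int_0^{\bar S}|w_l|\,ds .
\end{equation}

If $\cC$ is not convex, then $\fd=\dd$ and we use chattering. Divide $[0,\bar S]$ into $i$ equal intervals, and split each into consecutive pieces proportional to the weights. On each piece use the corresponding control in place of \eqref{control}. The loops and the shortcut are unchanged.

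Fix $\eps$ and let $i\to\infty$. The primitives of the new controls converge to those of the old ones and, in the tight case, the energy converges to \eqref{major}. Both limits are uniform in $\theta$, because the integrands range in a compact subset of $L^1$. The system is linear in the control and the controls are bounded, so the endpoints also converge uniformly. Choose $i$, independent of $\theta$, so that the errors in the endpoint and in the energy are at most $\eps^2$. In the tight case, redefine $\hat\beta_\eps(\theta)$ as the actual energy.

In all cases we have obtained strict-sense processes $z_{\eps,\theta}$ with $w^0\ge\eps$ and uniformly bounded controls. The controls depend continuously on $\theta$ in $L^1(\R_+)$. Hence the endpoint $\hat q_\eps(\theta)$, which satisfies \eqref{end}, is continuous in $\theta$, and so is $\hat\beta_\eps(\theta)$.

\smallskip\noindent
\emph{Step 4: the energy.} In the slack case the energy tends to $\bar\beta(\bar S)<K$. In the kinked case it is at most
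\[
K-c_k\rho+O(\sqrt\eps)+O(\eps^{1/k}),
\]
which is less than $K$ for small $\eps$, by \eqref{scales}. In the tight case, (V2) gives $\hat v=0$ on $\{\bar w=0\}$, while on $\{\bar w\ne0\}$
\[
|\bar w+t\hat v|=|\bar w|+t\,\frac{\hat v\cdot\bar w}{|\bar w|}+t^2\,\frac{|\hat v^\perp|^2}{2|\bar w|}+O(t^3)
\]
uniformly in $s$. Since $v\in W$, the linear term integrates to zero, so that
\begin{equation}\label{energy}
\hat\beta_\eps(\theta)=K+\eps\Big(E(v)+\sum_l\alpha_l\int_0^{\bar S}(|w_l|-|\bar w|)\,ds\Big)+o(\eps).
\end{equation}

\smallskip\noindent
\emph{Step 5: feasibility.} With $T_\eps$ as in \eqref{target}, consider the continuous maps
\[
\Phi_\eps(\theta):=\frac1\eps\Big(\hat q_\eps(\theta)-T_\eps(\theta),\ \hat\beta_\eps(\theta)-K+\eps\sigma(\theta)\Big)\in\R^N .
\]
By \eqref{target}, \eqref{end} and \eqref{energy}, $\Phi_\eps\to\Phi$ uniformly. The map $\Phi$ is an affine bijection of $\Delta$ onto a neighborhood of $0$. So, for small $\eps$, the map $\Phi^{-1}\circ(\Phi-\Phi_\eps)$ sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\theta_\eps$, and $\Phi_\eps(\theta_\eps)=0$.

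The process $z_\eps:=z_{\eps,\theta_\eps}$ ends at $T_\eps(\theta_\eps)\in\cS$, within $O(\eps)$ of $q_1$. Its energy is at most $K$: by Step 4 in the slack and kinked cases, and because $\hat\beta_\eps(\theta_\eps)=K-\eps\sigma(\theta_\eps)$ in the tight case. Moreover, $|u_\eps|=|w|/w^0=O(1/\eps)$.

If $\fd=\dd_\infty$, the control of $z_\eps$ is \eqref{control}, so $\dd_\infty(z_\eps,\bar z)=O(\sqrt\eps)$. If $\fd=\dd$, it is obtained from $\bar\omega$ by a perturbation of $L^1$-norm $O(\sqrt\eps)$, followed by the insertion or removal of a fixed number of intervals whose lengths tend to zero. Translations are continuous in $L^1$, so Lemma \ref{Lrate} gives $\dd(z_\eps,\bar z)\to0$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{Tmain}}

Suppose that no abnormal multiplier satisfies both (a) and (b). By Lemma \ref{Lmult}, for every nonzero $\mu\in D^\circ$ the index of $\mu\cdot Q$ on $\V$ exceeds $(n+2)(n+4)\ge N^2+2N$. Its index on $W$ therefore exceeds $N^2+N$.

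Choose $r_0,\dots,r_N$ so that the points $(A\e_0,0)+r_j$ are the vertices of a simplex containing $0$ in its interior. Lemma \ref{Lquad}, with $\delta$ small, provides $v_j$ and $\zeta_j$ satisfying the hypotheses of Lemma \ref{Lvar}. So $\bar z$ is $\fd$-approximable, a contradiction. \qed

\section{Proof of Theorem \ref{Tpoint}}

We adapt the localization argument of \cite{AS} to variations supported on measurable sets. Fix $V$ and an integer $i\ge1$. Let $I$ be the set of those $s$ such that $\bar\omega(s)+a\in\Omega$ for all $a\in V$ with $|a|\le1/i$. In the kinked case we also require $|s-s_*|\ge1/i$. In the tight case we also require $|\bar w(s)|\ge1/i$, unless $V=\R\e_0$.

Every bounded $V$-valued function that vanishes outside $I$ belongs to $\V_{\max}$. On such functions $\cQ=\xi\cdot G$, provided $\pi=0$ or $V=\R\e_0$. Under either assumption, we prove \eqref{goh} and \eqref{leg} at every $s_0\in(0,\bar S)$ that is a density point of $I$ and a Lebesgue point of $\bar\omega$.

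This suffices, by taking the union over $i$. Indeed, $V=\R\e_0$ gives \eqref{kelley}. The last assertion corresponds to $V=\operatorname{span}(\e_1,\dots,\e_{m_1})$, since $\cC_1=\R^{m_1}$ by convexity.

Let $Z\subset C_c^\infty(0,1)$ be a subspace of finite dimension greater than $(n+2)(n+4)$.

\smallskip\noindent
\emph{Proof of \eqref{goh}.} Suppose that $\kappa:=p(s_0)\cdot[F^a,F^b](\bar y(s_0))\ne0$. Changing the sign of $b$ if necessary, assume $\kappa>0$. For $\varphi\in Z$ set
\[
v(s):=\mathbf 1_I(s)\big(\varphi'(t)\,a+\varphi(t)\,b\big),\qquad t=(s-s_0)/\eps .
\]
For fixed $a',b'\in V$, the kernel $\xi\cdot[Y_{s'}^{a'},Y_s^{b'}](q_1)$ is continuous in $(s',s)$. For $s'=s$ it equals $p(s)\cdot[F^{a'},F^{b'}](\bar y(s))$. Hence, as $\eps\to0$,
\[
\frac{\cQ(v)}{\eps^2}\to\frac\kappa2\iint_{t'<t}\big(\varphi'(t')\varphi(t)-\varphi(t')\varphi'(t)\big)\,dt'dt=\kappa\int_0^1\varphi^2 .
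\]
Since $v$ is linear in $\varphi$, for small $\eps$ the form $\cQ$ is positive definite on a subspace of dimension $\dim Z$. This contradicts (a).

\smallskip\noindent
\emph{Proof of \eqref{leg}.} Let $\ell(s)$ be the left-hand side of \eqref{leg}, and suppose that $\ell(s_0)>0$. For $\varphi\in Z$ set
\[
U(s):=\varphi\Big(\frac1\eps\int_{s_0}^s\mathbf 1_I\Big),\qquad v:=U'a .
\]
Then $v$ vanishes a.e.\ outside $I$, and $U$ is supported in $[s_0,s_0+2\eps]$ for small $\eps$.

Write $Y_s:=Y^a_s$. Its $1$-jet at $q_1$ is Lipschitz in $s$, and the derivative is the $1$-jet of $\dot Y_s=(P_s)_*[X^{\bar\omega(s)},X^a]$. In particular $\xi\cdot[\dot Y_s,Y_s](q_1)=\ell(s)$. We integrate by parts, first in $s'$ and then in $s$, and use $[Y_s,Y_s]=0$:
\begin{align*}
2\cQ(v)&=-\iint_{s'<s}\xi\cdot[\dot Y_{s'},Y_s](q_1)\,U(s')U'(s)\,ds'ds\\
&=\int\ell\,U^2\,ds+\iint_{s'<s}\xi\cdot[\dot Y_{s'},\dot Y_s](q_1)\,U(s')U(s)\,ds'ds .
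\end{align*}
The last term is $O(\eps^2)$. Hence $2\cQ(v)/\eps\to\ell(s_0)\int_0^1\varphi^2$, which again contradicts (a). \qed

\section{Examples}\label{Sex}

In this section $\check x=0$, and the components of $x$, $u$ and $p$ carry lower indices.

\begin{example}[The Goh condition with a saturated bound]\label{Ex1}
On $\R^5$, with $\cC=\R^3$ and $K=1$, let
\[
f=(1-x_3)^\nu\partial_4+\partial_5,\quad g_1=\partial_1,\quad g_2=\partial_2+\chi(x_5)\,x_1\partial_4,\quad g_3=\partial_3,
\]
where $\nu\in\{1,2\}$ and $\chi$ is smooth. Note that $x_5=t$. Take $\Psi=-x_3$ and $\cS=\{T=1,\ x_1=x_2=0,\ x_4\le0\}$, and let $\K$ be the tangent cone to this convex set. Let $\bar\omega=\e_3$ on $[0,1]$ and $\bar\omega=\e_0$ on $[1,2]$. This process, a jump followed by an idle arc, saturates the bound. It is an extended minimizer, because $x_3\le K$.

For an abnormal multiplier, (ii) and (iii) give $p_3(2)=0$, $p_5\equiv0$, and constant $p_1,p_2,p_4$ with $p_4\le0$. They also give $p_3'=\nu(1-x_3)^{\nu-1}p_4\bar w^0$. On the jump, (iv) and (v) give $(p_1,p_2,p_3)=(0,0,-\pi)$. By (i) we have $p_4\ne0$, and we normalize $p_4=-1$. This leaves exactly one multiplier. It has $p_0=0$ and
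\[
\pi=0\ \text{ if }\nu=2,\qquad\pi=-1\ \text{ if }\nu=1,\qquad p\cdot[g_1,g_2]=-\chi(x_5).
\]
As the process is abnormal and the bound is saturated, the results of \cite{MPR1} are inconclusive in all three cases below.

\smallskip
(1) \emph{$\nu=2$, $\chi\equiv1$.} Here $\pi=0$ and \eqref{goh} fails on the jump. By Theorem \ref{Tnogap} there is no $\dd_\infty$-gap, hence no $\dd$-gap.

\smallskip
(2) \emph{$\nu=2$, $\chi(t)=t$.} Suppose that $u$ is feasible for the original problem, and let $r(t):=1-\int_0^t|u|$. Then $1-x_3\ge r\ge0$. Also $|x_1|\le r$, because $x_1(1)=0$. Therefore
\[
x_4(1)\ge\int_0^1\big(r^2+t\,r\,r'\big)\,dt\ge\frac12\int_0^1r^2\,dt>0,
\]
a contradiction. So there is a $\dd$-gap and $\pi=0$, but the Goh condition fails on the idle arc. The restriction to $\{\bar w\ne0\}$ in the tight case cannot be dropped.

\smallskip
(3) \emph{$\nu=1$, $\chi\equiv1$.} Suppose again that $u$ is feasible, and let $l:=\int_0^1|(u_1,u_2)|$. Then $|x_1|\le l/2$, so $|\int_0^1x_1u_2|\le l^2/2$. By Minkowski's inequality, $x_3\le\sqrt{1-l^2}\le1-l^2/2$, and $x_3<1-l^2/2$ near $t=0$. Hence $x_4(1)>0$, a contradiction. So there is a $\dd$-gap, but the Goh condition fails on the jump. The alternative $\pi<0$ cannot be dropped either.
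\end{example}

\begin{example}[Brackets of length three]\label{Ex2}
On $\R^3$, with $\cC=\R^2$, let
\[
f=\big(x_1^2+(1-x_2)^2\big)\partial_3,\qquad g_1=\partial_1,\qquad g_2=(1-x_1)\partial_2+x_1^2\partial_3 .
\]
The target requires $T=1$ and $x(T)\in\{(0,1,0),(0,0,1)\}$, and $\Psi=x_3$. The control $u\equiv0$ reaches the second point, with cost $1$. The process with $\bar\omega=\e_2$ on $[0,1]$ and $\bar\omega=\e_0$ on $[1,2]$ reaches the first point, with cost $0$ and energy $1$. We take $\K=\{0\}$.

For an abnormal multiplier, $p_2$ and $p_3$ are constant. On the jump, $p_1'=p_2$ and $(p_1,p_2)=(0,-\pi)$. Hence $\pi=0$ and, up to a positive factor, $p_0=0$ and $p\equiv(0,0,-1)$. Since $p\cdot[g_1,[g_1,g_2]]=-2$, \emph{no} abnormal multiplier satisfies the bracket conditions.

\smallskip
(1) \emph{For $K=+\infty$ there is a $\dd_\infty$-gap and no $\dd$-gap.} The second assertion follows from Theorem \ref{Tmain}. For the first, let $\omega=(w^0,w^1,w^2)$ be a strict-sense control on $[0,2]$ with $\|\omega-\bar\omega\|_\infty<1/4$. Then $w^0+w^2\ge1/2$, so the final value of $x_3$ is
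\[
\int_0^2\big(x_1^2\,(w^0+w^2)+(1-x_2)^2\,w^0\big)\,ds>0 .
\]
The first target point is not reached. Thus (b) does not extend to $\fd=\dd_\infty$.

\smallskip
(2) \emph{For $K=1$ there is a $\dd$-gap.} We argue as in \cite{LS}. Suppose that a feasible $u$ reaches $(0,1,0)$. The drift contributes a positive amount to $x_3$, so $\int x_1^2u_2\,dt<0$. Reparameterize $(x_1,x_2)$ by the energy, obtaining a unit control $\tilde u$ on $[0,l]$ with $l\le1$. Put
\[
\Lambda:=\int_0^l(1-\tilde u_2),\qquad J:=\int_0^lx_1^2,\qquad M:=\max|x_1| .
\]
From $\int_0^l(1-x_1)\tilde u_2=1$ we get $\Lambda\le-\int_0^lx_1\tilde u_2\le\sqrt J$. Hence
\[
J<\int_0^lx_1^2(1-\tilde u_2)\le M^2\Lambda\le M^2\sqrt J,
\]
so $J<M^4$. On the other hand, $x_1$ is $1$-Lipschitz and vanishes at both ends. This gives $J\ge2M^3/3$ and $M\le1/2$, which is incompatible with $J<M^4$.

Here $g_1,g_2$ are smooth and bracket generating, and $\bar y^0(\bar S)>0$. So the kink cannot be omitted from the saturated case of (b), nor from Theorem \ref{Tnogap}(3).
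\end{example}

\begin{thebibliography}{99}

\bibitem{ASa} A.A. Agrachev, Yu.L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{AS} A.A. Agrachev, A.V. Sarychev, Abnormal sub-Riemannian geodesics: Morse index and rigidity, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 13 (1996).

\bibitem{AMR} M.S. Aronna, M. Motta, F. Rampazzo, A higher-order maximum principle for impulsive optimal control problems, SIAM J. Control Optim. 58 (2020).

\bibitem{Ar} A.V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, 2000.

\bibitem{ADP} A. Arutyunov, V. Dykhta, F.L. Pereira, Necessary conditions for impulsive nonlinear optimal control problems without a priori normality assumptions, J. Optim. Theory Appl. 124 (2005).

\bibitem{BR} A. Bressan, F. Rampazzo, On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B (7) 2 (1988).

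\bibitem{FR} E. Feleqi, F. Rampazzo, Integral representations for bracket-generating multi-flows, Discrete Contin. Dyn. Syst. 35 (2015); arXiv:1709.02677.

\bibitem{FR2} E. Feleqi, F. Rampazzo, Iterated Lie brackets for nonsmooth vector fields, NoDEA Nonlinear Differential Equations Appl. 24 (2017).

\bibitem{FM} G. Fusco, M. Motta, No infimum gap and normality in optimal impulsive control under state constraints, Set-Valued Var. Anal. 29 (2021).

\bibitem{HL} E. Hakavuori, E. Le Donne, Non-minimality of corners in subriemannian geometry, Invent. Math. 206 (2016).

\bibitem{LM} G.P. Leonardi, R. Monti, End-point equations and regularity of sub-Riemannian geodesics, Geom. Funct. Anal. 18 (2008).

\bibitem{LS} W. Liu, H.J. Sussmann, Shortest paths for sub-Riemannian metrics on rank-two distributions, Mem. Amer. Math. Soc. 118 (1995).

\bibitem{MPV} R. Monti, A. Pigati, D. Vittone, Existence of tangent lines to Carnot--Carath\'eodory geodesics, Calc. Var. Partial Differential Equations 57 (2018).

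\bibitem{MPR} M. Motta, M. Palladino, F. Rampazzo, Unbounded control, infimum gaps, and higher order normality, SIAM J. Control Optim. 60 (2022).

\bibitem{MPR1} M. Motta, M. Palladino, F. Rampazzo, Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology, arXiv:2603.06427 (2026).

\bibitem{MPR2} M. Motta, M. Palladino, F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302 (2026).

\bibitem{MRV} M. Motta, F. Rampazzo, R. Vinter, Normality and gap phenomena in optimal unbounded control, ESAIM Control Optim. Calc. Var. 24 (2018).

\bibitem{PR} M. Palladino, F. Rampazzo, A geometrically based criterion to avoid infimum gaps in optimal control, J. Differential Equations 269 (2020).

\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.

\end{thebibliography}

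\end{document}
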